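# Keep the Comparator: When Preference-Based RL Is as Easy as RL with Known Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study preference-based reinforcement learning (PbRL) in the protocol of Mao et al. (2026), where each new trajectory is compared with any earlier one. We show that holding a single old trajectory as the comparator can remove the cost of learning the reward from the leading term of the regret. For every finite MDP, we determine the optimal coefficient of $\log T$. It does not depend on the link function. Under a connectivity condition that holds for almost all transition kernels, it equals the optimal coefficient for a learner that is *told the reward function*. For linear rewards and arbitrary state and action spaces, we reduce PbRL to RL with known rewards. For almost every reward, the reduction preserves any polynomial regret bound with its leading constant. Holding the comparator is essential: on a two-dimensional problem, regret for most rewards is $O(\log^2T)$ with a held comparator, but $\Omega(\sqrt T)$ with consecutive comparisons or noisy numeric rewards.

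## 1. Introduction

Preferences are usually treated as a weakened form of reward feedback. A comparison gives one noisy bit about two whole trajectories, and regret bounds for PbRL accordingly exceed those of standard RL. For linear MDPs, Mao et al. (2026) state a bound of $\widetilde O(dH\sqrt T\max\{H^{3/2},1/\kappa\})$, where $\kappa$ is the least slope of the link function. The rate with known rewards is $\widetilde O(d\sqrt{H^3T})$ (He et al., 2023). Under the Bradley–Terry model, $1/\kappa$ is exponential in $H$.

Their protocol has a feature that reward feedback lacks. A trajectory incurs regret once, but it can be evaluated again whenever it is chosen as the comparator. Their algorithm replaces the comparator after every episode, so it makes little use of this freedom. This suggests a question:

*How much of the difficulty of PbRL remains if the learner keeps its comparator?*

We show that, to leading order and for typical instances, only the difficulty of learning the transitions remains.

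- **Exact regret in finite MDPs.** We find the optimal coefficient of $\log T$ for every finite MDP, including those with several optimal policies or unreachable states (Theorem 4.1). For *linked* kernels it equals the known-reward coefficient (Corollary 4.2).
- **A reduction to known rewards.** For linear rewards, any known-reward algorithm can be run from preferences. For all but a $\delta$ fraction of rewards, the square root of its regret bound, summed over epochs, grows only by a polylogarithmic term (Theorem 4.3).
- **One comparator at a time.** Both algorithms hold a single trajectory, as the algorithm of Mao et al. does. They differ in which trajectory they hold and for how long.
- **Separation.** Neither guarantee is attainable with consecutive comparisons or with noisy numeric rewards (Corollary 4.2 and Theorem 4.5).

### 1.1. Related Works

Besides Mao et al. (2026), the closest work is Sankagiri et al. (2025), who study the same protocol for linear contextual bandits. The idea of paying for exploratory items once and reusing them as comparators is theirs. They prove $\widetilde O(\sqrt T)$ regret and show the benefit of reuse in simulations. In their setting, Corollary 4.4 gives polylogarithmic regret for almost every parameter.

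A held comparator resembles the free observation in decoupled bandits (Avner et al., 2012; Rouyer & Seldin, 2020), where regret can be bounded. Theorem 4.1 at $H=1$ reflects that phenomenon. In an MDP only returns become free, and the problem is to determine the remaining cost.

Our instance constant has the form introduced by Graves & Lai (1997). Related constants are known for MDPs (Burnetas & Katehakis, 1997; Tirinzoni et al., 2021) and dueling bandits (Komiyama et al., 2015). Algorithm 1 follows the estimate-and-test design of Lattimore & Szepesvári (2017) and Dong & Ma (2023). It treats near-ties as ties, as do Boone & Maillard (2025). We know of no earlier exact constant for RL from trajectory preferences.

Chen et al. (2025), Ben Yahmed et al. (2026) and Zhang et al. (2026) reduce the dependence on $\kappa$ in bandit problems. Our results cover unknown stochastic transitions, but they are instance-wise.

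## 2. Preliminaries

**MDPs** An MDP $M=(P,r)$ has horizon $H$, layered state and action spaces, a fixed initial state, and mean rewards $r_h(s,a)\in[0,1]$. The return of a trajectory $\tau$ is $R(\tau)=\sum_hr_h(s_h,a_h)$. A policy $\pi$ has trajectory law $P^\pi$, value $J(\pi)$ and gap $\Delta(\pi)=J^\star-J(\pi)$. We write $\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$.

**PbRL** The learner knows $T$. In episode $t$ it executes $\pi^t$, observes $\tau^t$, and picks an earlier trajectory $\tilde\tau$. It receives an independent Bernoulli label with mean $\sigma(R(\tau^t)-R(\tilde\tau))$. Its regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t\le T}\Delta(\pi^t).$$
Comparisons are *consecutive* if always $\tilde\tau=\tau^{t-1}$. This includes the dueling protocol in which two fresh trajectories are compared and both incur regret. To *hold* a trajectory is to use it as $\tilde\tau$ until it is replaced.

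**Assumption 2.1.** The link $\sigma:[-H,H]\to[0,1]$ is known, and there are $\kappa,\kappa'>0$ with $\kappa(u-u')\le\sigma(u)-\sigma(u')\le\kappa'(u-u')$ for all $u\ge u'$.

Arguments of $\sigma$ and $\sigma^{-1}$ are clipped to their domains. A learner that knows $r$ can simulate the labels, so PbRL is never easier than RL with known rewards.

**Finite MDPs** Here the learner knows a closed class $\mathcal R$ of reward functions containing $r$, and $P$ is arbitrary. The learner is *consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every such MDP.

Let $\Pi$ be the set of deterministic Markov policies and $\Pi^\star$ the optimal ones. A trajectory is *feasible* if some policy produces it with positive probability under $P$.

**Definition 2.2** (Instance constant). Let $\mathrm{Alt}(M)$ consist of the MDPs $M'=(P',r')$ with $r'\in\mathcal R$ such that

1. $P'^\pi=P^\pi$ for all $\pi\in\Pi^\star$;
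2. $R'-R$ is constant on the feasible trajectories of $M$;
3. no policy in $\Pi^\star$ is optimal in $M'$.

With $0\cdot\infty=0$, define
$$c(M)=\inf_{\eta\ge0}\Big\{\sum_{\pi\notin\Pi^\star}\eta_\pi\Delta(\pi)\ :\ \sum_{\pi\notin\Pi^\star}\eta_\pi\,\mathrm{KL}(P^\pi\|P'^\pi)\ge1\ \ \forall M'\in\mathrm{Alt}(M)\Big\}.$$
Write $c_{\rm known}(M)$ for this constant when $\mathcal R=\{r\}$.

**Function Approximation** On general spaces we consider rewards
$$r_{\theta,h}(s,a)=b_h(s,a)+\langle\theta,\phi_h(s,a)\rangle\in[0,1],$$
with $b$ and $\phi$ known. The parameter lies in a compact convex set $\Theta\subset\mathbb R^D$ that contains a ball of radius $w$. We scale the features so that the vectors $\phi(\tau)=\sum_h\phi_h(s_h,a_h)$ form a set of diameter at most $1$. Let $\Phi^\pi=\mathbb E_\pi\phi(\tau)$. Fractions of $\Theta$ refer to normalized Lebesgue measure.

**Assumption 2.3** (Spanning policy). The learner has a policy $\pi_0$ such that $\Phi^\pi-\Phi^{\pi_0}\in U$ for all $\pi$, where $U$ is the range of $\mathrm{Cov}_{\pi_0}(\phi(\tau))$.

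Let $\mu$ be the least positive eigenvalue of this covariance, with $\mu=1$ if $U=\{0\}$. Let $v_U$ be the projection of $v$ onto $U$.

*Remark* 2.4. A spanning policy can be chosen without knowing $P$ whenever the action sets are finite, and in every linear MDP (Lemma B.2). We do not assume that $\theta$ is identifiable.

## 3. Challenges in PbRL with a Held Comparator

By holding an exploratory trajectory and executing a good policy, the learner can estimate that trajectory's return at no further cost. Two obstacles separate this from knowing the reward.

### 3.1. Returns Do Not Determine Rewards

Comparisons reveal returns of feasible trajectories only. To decide whether an unobserved transition is worth looking for, the learner needs returns of trajectories that it has never seen.

**Example 3.1.** Let $H=2$ and allow all reward functions. The two initial actions pay $1/2$ and $0$, and lead surely to states $x$ and $y$ respectively. Both states pay $1/2$. The first action is optimal under every kernel, so $c_{\rm known}=0$.

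The same returns arise if the actions pay $0$ and $1/2$ while $x$ and $y$ pay $1$ and $0$. Under those rewards, the second action is optimal if it reaches $x$ with probability $3/4$. Hence $c(M)\ge1/(2\log4)>0$.

The ambiguity here is potential shaping (Ng et al., 1999; Skalse et al., 2023). Randomness in the transitions removes it. Join two states of a layer if some state–action pair leads to each of them with positive probability. Call $P$ *linked* if all states are reachable and every layer is connected. Kernels with full support are linked.

**Lemma 3.2.** *If $P$ is linked, then $c(M)=c_{\rm known}(M)$.*

### 3.2. Estimation Error Accumulates

Even free labels leave a parameter error of order $1/(\kappa\sqrt t)$. The usual perturbation bound turns this into regret $\sqrt T/\kappa$. We need a second-order bound, and it must hold for every policy that a known-reward algorithm might try.

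Extend $J_\theta$ affinely to all $\theta\in\mathbb R^D$, with gaps $\Delta_\theta$, and put
$$F(\theta)=\sup_\pi J_\theta(\pi)-J_\theta(\pi_0).$$
This function is convex and $1$-Lipschitz. Call $\theta$ *$\lambda$-regular* if there is a vector $g$ such that
$$F(\theta+v)\le F(\theta)+\langle g,v\rangle+\tfrac\lambda2\|v\|^2\qquad\text{for all }v.\tag{1}$$

**Lemma 3.3.** *Under Assumption 2.3, if $\theta$ is $\lambda$-regular, then for every $\pi$ and $v$,*
$$\sqrt{\Delta_\theta(\pi)}\le\sqrt{\Delta_{\theta+v}(\pi)}+\sqrt{2\lambda}\,\|v_U\|.$$

**Lemma 3.4.** *For every $P$ and $\delta\in(0,1)$, all but a $\delta$ fraction of $\Theta$ is $D/(w\delta)$-regular.*

Lemma 3.4 is a quantitative relative of Alexandrov's theorem. Its proof uses the touching-paraboloid argument from elliptic equations (Caffarelli & Cabré, 1995).

### 3.3. Previous Solutions

**Robust reductions** Wang et al. (2023) pass estimated rewards to an algorithm that tolerates reward perturbations. Zhan et al. (2024) collect exploratory trajectories before requesting labels. Both bound sample complexity, with reward error entering at first order.

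**Curvature assumptions** Rusmevichientong & Tsitsiklis (2010) and Shamir (2013) obtain second-order error bounds from curvature of the action set or the objective. Lemma 3.4 supplies the curvature we need for most rewards in any MDP.

## 4. Algorithms

Proofs for finite MDPs are in Appendix A, and proofs for linear rewards are in Appendix B.

### 4.1. Finite MDPs

Let $\nu^M_{\pi,\tilde\tau}$ be the joint law of the trajectory and the label when $\pi$ is executed against comparator $\tilde\tau$.

---

**Algorithm 1** Hold and Test

**Require:** $L=\log T$, $\epsilon=L^{-1/8}$, $n_1=\lceil\sqrt L\rceil$, $n_2=\lceil L^2\rceil$.

1. Execute any policy and hold its trajectory $\tau^\circ$. Run each $\pi\in\Pi$ for $n_1$ episodes. Let $\hat P^\pi$ be the empirical laws and $\mathcal Z$ the union of their supports.
2. For $\tau\in\mathcal Z$, let $\hat R(\tau)$ be $\sigma^{-1}$ of its win frequency. Set $\hat J(\pi)=\sum_\tau\hat P^\pi(\tau)\hat R(\tau)$, with gaps $\hat\Delta$. Set $\hat\Pi=\{\pi:\hat\Delta(\pi)\le\epsilon\}$.
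3. Compute $\hat\nu$ from $\hat P$ and $\hat R$. Let $\widehat{\mathrm{Alt}}$ consist of the MDPs $M'$ with $r'\in\mathcal R$ that have no optimal policy in $\hat\Pi$ and satisfy $\|\nu^{M'}_{\pi,\tilde\tau}-\hat\nu_{\pi,\tilde\tau}\|_\infty\le2\epsilon$ for all $\pi\in\hat\Pi$ and $\tilde\tau\in\mathcal Z$.
4. Let $\hat\eta\in[\epsilon,\epsilon^{-1/2}]^{\Pi\setminus\hat\Pi}$ minimize $\sum_\pi\eta_\pi\hat\Delta(\pi)$ subject to $\sum_\pi\eta_\pi\mathrm{KL}(\hat P^\pi\|P'^\pi)\ge1+\epsilon^{1/4}$ for all $M'\in\widehat{\mathrm{Alt}}$. Fail if this is infeasible.
5. For each $\tilde\tau\in\mathcal Z$ in turn:
   - Rerun a policy that produced $\tilde\tau$ until it recurs, and hold it. Fail after $n_1$ unsuccessful tries.
   - Run each $\pi\in\hat\Pi$ for $n_2$ episodes. Fail if the empirical law of trajectory and label is more than $\epsilon$ from $\hat\nu_{\pi,\tilde\tau}$ in sup norm.
6. Run each $\pi\notin\hat\Pi$ for $\lceil\hat\eta_\pi L\rceil$ episodes. Fail unless $\prod\hat P^\pi(\tau)\ge T\prod P'^\pi(\tau)$ for all $M'\in\widehat{\mathrm{Alt}}$, with products over these episodes.
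7. For the remaining episodes, run the elimination procedure of Lemma A.2 on $\hat\Pi$. After any failure, jump to this line and use $\Pi$ instead.

---

**Lines 1–4** These lines guess the instance and plan a test of that guess, using $o(\log T)$ episodes.

**Lines 5–7** Line 5 checks the returns at confidence $1-1/T$. When the guess is correct, its long runs use only optimal policies. Line 6 checks the transitions and accounts for the whole leading term.

**Theorem 4.1.** *For every finite MDP $M$ with $r\in\mathcal R$, the constant $c(M)$ is finite. Every consistent learner satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Regret}_T}{\log T}\ge c(M),$$
*however it chooses comparators. Algorithm 1 satisfies $\mathrm{Regret}_T/\log T\to c(M)$.*

Taking $\mathcal R=\{r\}$ shows that $c_{\rm known}$ is the optimal coefficient for known rewards.

**Corollary 4.2.** *If $P$ is linked, PbRL and RL with known rewards have the same optimal coefficient. If $P$ has full support, it is*
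$$c(M)=\sum_{h<H}\ \sum_{(s,a):\,\mathrm{gap}_h(s,a)>0}\frac{\mathrm{gap}_h(s,a)}{I_h(s,a)},$$
*where, with $\inf\emptyset=\infty$,*
$$I_h(s,a)=\inf\big\{\mathrm{KL}(P_h(\cdot|s,a)\|p):\ r_h(s,a)+\mathbb E_pV^\star_{h+1}>V_h^\star(s)\big\}.$$

*Suppose also that all rewards are allowed, and that some last-step state has a suboptimal action and $V_H^\star(s)<1$. Then $\liminf\mathrm{Regret}_T/\log T>c(M)$ for every consistent learner that uses consecutive comparisons with $0<\sigma<1$. The same holds for one that observes per-step rewards with Gaussian noise.*

The displayed constant is the episodic form of the constant of Burnetas & Katehakis (1997).

### 4.2. Linear Rewards

Let $\mathsf A$ be a learner that is given a reward parameter and a budget of episodes. Suppose that, under the true kernel $P$, its regret with budget $m$ is at most $\rho(m)$ for every parameter in $\Theta$.

---

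**Algorithm 2** Hold and Reduce

**Require:** $\mathsf A$, $\pi_0$, an integer $n$ and a ratio $q\ge2$. Put $m_0=T$ and $m_j=n\lceil T/(nq^j)\rceil$ for $j\geq1$. Let $K\ge1$ be the first index with $m_K=n$.

Start with any $\hat\theta\in\Theta$. For $j=K,\dots,0$, stopping after $T$ episodes in total:

1. Run a fresh copy of $\mathsf A(\hat\theta)$ for $m_j$ episodes. It sees only its own trajectories.
2. If $j\ge1$, divide these episodes into $n$ equal blocks. Before each block, execute $\pi_0$ once and hold its trajectory.
3. If $j\ge1$, use the labels $o_t$ of these $m_j$ episodes to set
$$\hat\theta\in\arg\min_{\theta'\in\Theta}\sum_t\big[\Psi(d_t(\theta'))-o_td_t(\theta')\big].$$
Here $\Psi'=\sigma$ and $d_t(\theta')=R_{\theta'}(\tau^t)-R_{\theta'}(\tilde\tau^t)$.

---

For $T\ge2$ we have $K\le\lceil\log_2T\rceil$, so the reduction solves logarithmically many convex programs.

**Theorem 4.3.** *Suppose Assumptions 2.1 and 2.3 hold and $n\ge(8D/\mu)\log(3DT^2)$. Outside a $\delta$ fraction of $\Theta$ that does not depend on $T$, Algorithm 2 satisfies*
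$$\mathrm{Regret}_T\le\Bigg(\sqrt{\sum_{j<K}\rho(m_j)}+\frac{2D}{\kappa}\sqrt{\frac{qK}{\mu w\delta}}\Bigg)^2+H\big(n(K+1)+1\big).$$
*For every $\theta\in\Theta$, the bound holds with the square replaced by $\sum_{j<K}\rho(m_j)+O(\kappa^{-1}\sqrt{qDT/\mu})$.*

**Corollary 4.4.** *Fix any $P$ satisfying Assumption 2.3. With suitable $n$ and $q$, the following hold for almost every $\theta$.*

1. *If $\rho(m)/m^\alpha$ is positive and nondecreasing for some $\alpha>0$, then $\mathrm{Regret}_T\le(1+o(1))\rho(T)$.*
2. *If $\rho=0$, as with known dynamics or contextual bandits, then $\mathrm{Regret}_T=O(\log^3T)$. This improves to $O(\log^2T)$ when $\mu$ is known.*
3. *In the linear MDP setting of He et al. (2023),*
$$\mathrm{Regret}_T\le\widetilde O(d\sqrt{H^3T})+C\,\mathrm{polylog}(T),$$
*where only $C$ depends on the link and the instance.*

Thus, for almost every reward, the leading term needs neither $1/\kappa$ nor the extra factor of $H$ in the bound of Mao et al. The next theorem shows that the gain depends on holding the comparator.

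**Theorem 4.5.** *Let $H=1$, let the actions form the unit circle, and let $r_\theta(a)=(1+\langle\theta,a\rangle)/2$ with $\theta$ in the unit disc. Suppose $0<\sigma<1$. There is a constant $C$, depending only on $\sigma$, such that for all $T\ge2$ and $\epsilon\in(0,1)$:*

1. *A learner using consecutive comparisons has regret above $\epsilon^2\sqrt T$ outside a $C\epsilon$ fraction of the disc. The same holds for a learner observing rewards with standard Gaussian noise.*
2. *A learner using arbitrary comparators has regret above $\frac12\epsilon^2\lfloor\log_2T\rfloor$ outside a $C\epsilon$ fraction.*

On this problem, Algorithm 2 has regret $O(\log^2T+\epsilon^{-1}\log T)$ outside an $\epsilon$ fraction.

## 5. Limitations and Future Directions

First, these are instance-wise results. They do not improve minimax regret, where the reward may be chosen as a function of $T$.

Second, the lower-order terms can be large. Algorithm 1 enumerates policies and trajectories, and $\mu$ may be exponentially small in $H$. A logarithmic gap also remains between Theorems 4.3 and 4.5.

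Third, the labels must stay independent when a comparator is reused. An evaluator with a persistent misjudgment of the held trajectory falls outside the model. Extending Theorem 4.3 to smooth nonlinear reward classes is also open.

## A. Proof of Section 4.1

### A.1. Helper Lemmas

We use Hoeffding's inequality and the Bretagnolle–Huber inequality:
$$\mathbb P(E^c)+\mathbb P'(E)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}.$$
Constants in this appendix may depend on $M$ and $\sigma$. We assume $\Pi^\star\ne\Pi$, since otherwise every learner has zero regret. Write
$$\mathcal I_\eta(M')=\sum_{\pi\notin\Pi^\star}\eta_\pi\mathrm{KL}(P^\pi\|P'^\pi).$$

**Lemma A.1** (Breaking ties). *Suppose $M'$ satisfies conditions 1 and 2 of Definition 2.2, has $r'\in\mathcal R$, and has an optimal policy $\bar\pi\notin\Pi^\star$. If $\eta>0$ and $\mathcal I_\eta(M')<\infty$, then $\inf_{\mathrm{Alt}(M)}\mathcal I_\eta\le\mathcal I_\eta(M')$.*

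*Proof.* For $\pi^\star\in\Pi^\star$, conditions 1 and 2 give
$$J_{P',r'}(\bar\pi)\ge J_{P',r'}(\pi^\star)=J_{P,r'}(\pi^\star)>J_{P,r'}(\bar\pi).$$
Let $V'$ be the value function of $\bar\pi$ in $M'$. By telescoping,
$$0<J_{P',r'}(\bar\pi)-J_{P,r'}(\bar\pi)=\sum_{h<H}\mathbb E_{P,\bar\pi}\big[(P'_h-P_h)V'_{h+1}(s_h,a_h)\big].$$
So $(P'_h-P_h)V'_{h+1}(s,a)>0$ at some pair that $\bar\pi$ reaches under $P$. By condition 1, no policy in $\Pi^\star$ visits this pair.

Since $\mathrm{KL}(P^{\bar\pi}\|P'^{\bar\pi})<\infty$, the policy $\bar\pi$ also reaches the pair under $P'$, and $P_h(\cdot|s,a)\ll P'_h(\cdot|s,a)$. At this pair, replace $P'$ by $P'+\zeta(P'-P)$, which is a distribution for small $\zeta>0$.

The value of $\bar\pi$ strictly increases, while the laws of policies in $\Pi^\star$ do not change. The new MDP therefore lies in $\mathrm{Alt}(M)$. Its divergences converge to those of $M'$ as $\zeta\to0$. ∎

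**Lemma A.2** (Elimination). *Given $\Pi'\subseteq\Pi$ and any held trajectory, there is a procedure that executes only policies in $\Pi'$ and has regret $O(\log T)$ whenever $\Pi'\cap\Pi^\star\ne\emptyset$.*

*Proof.* In phase $i$, run each surviving policy $2^i$ times. Estimate its value from its own episodes in that phase, as in line 2 of Algorithm 1.

With probability $1-1/T$, Hoeffding's inequality gives the following in every phase. Each trajectory frequency has error $O(\sqrt{L/2^i})$. A trajectory seen $k$ times has error $O(\sqrt{L/k}/\kappa)$ in its return relative to the comparator, and it has weight $k/2^i$. Hence all values are estimated within $C_0\sqrt{L/2^i}$ up to a common shift. The constant $C_0$ depends only on $\kappa$, $H$ and the sizes of the spaces.

Discard policies more than $2C_0\sqrt{L/2^i}$ below the leader. Optimal policies survive, and a policy with gap $\Delta>0$ is run $O(L/\Delta^2)$ times. ∎

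### A.2. Proof of the Lower Bound

Suppose $M'_k\in\mathrm{Alt}(M)$ and $\mathcal I_{\mathbf 1}(M'_k)\to0$. Then $P_k'^\pi\to P^\pi$ for all $\pi$. By condition 2, differences of policy values converge to those in $M$. This contradicts condition 3 for large $k$. So a large multiple of $\mathbf 1$ is feasible, and $c(M)<\infty$.

Now take a consistent learner. View each randomized policy as a random element of $\Pi$, and let $N_\pi$ count executions of $\pi$. If the lower limit in the theorem is finite, choose a subsequence attaining it on which $\mathbb EN_\pi/\log T\to\eta_\pi$ for all $\pi\notin\Pi^\star$.

Fix $M'\in\mathrm{Alt}(M)$ with all divergences finite. Under $M$, every compared trajectory is feasible. By condition 2, the labels contribute no divergence, however often a comparator is reused. The chain rule gives
$$\mathrm{KL}(\mathbb P_M\|\mathbb P_{M'})=\sum_{\pi\notin\Pi^\star}\mathbb EN_\pi\,\mathrm{KL}(P^\pi\|P'^\pi).$$

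Let $E$ be the event that at least half of the episodes use $\Pi^\star$. Consistency and condition 3 give $\mathbb P_M(E^c)+\mathbb P_{M'}(E)\le T^{-1+o(1)}$. The Bretagnolle–Huber inequality then yields $\mathcal I_\eta(M')\ge1$.

For each $\zeta>0$, the allocation $\eta+\zeta\mathbf 1$ also satisfies the constraints that contain an infinite divergence. Letting $\zeta\to0$ gives $\sum_\pi\eta_\pi\Delta(\pi)\ge c(M)$. ∎

### A.3. Proof of the Regret Bound

Throughout, $T$ is sufficiently large.

**The initial estimates.** Let $G$ be the event that $\mathcal Z$ is the set of feasible trajectories and that
$$|\hat P^\pi(\tau)-P^\pi(\tau)|\le\epsilon^{3/2},\qquad|\hat R(\tau)-R(\tau)+R(\tau^\circ)|\le\epsilon^{3/2}$$
for all $\pi$ and all feasible $\tau$. Each feasible trajectory appears $\Omega(n_1)$ times except with probability $e^{-\Omega(n_1)}$. Since $n_1\epsilon^3\ge L^{1/8}$, we have $\mathbb P(G^c)\le e^{-\Omega(L^{1/8})}$.

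On $G$, we have $\hat\Pi=\Pi^\star$, and $\hat\Delta$ and $\hat\nu$ have error $O(\epsilon^{3/2})$.

**The allocation.** Fix a feasible $\eta$ in Definition 2.2 and $\zeta>0$. Put $\eta'=(1+\zeta)\eta+\zeta\mathbf 1$. We claim that, on $G$, this allocation is feasible in line 4.

Otherwise there are $T_k\to\infty$, outcomes in $G$, and $M'_k\in\widehat{\mathrm{Alt}}$ violating the constraint. By compactness, pass to a subsequence on which $M'_k\to M'$ and one policy $\bar\pi\notin\Pi^\star$ is optimal throughout. Then $\bar\pi$ is optimal in $M'$. Joint lower semicontinuity of KL gives $\mathcal I_{\eta'}(M')\le1$.

In the limit, $\nu^{M'}_{\pi,\tilde\tau}=\nu^M_{\pi,\tilde\tau}$ for all $\pi\in\Pi^\star$ and all feasible $\tilde\tau$. The trajectory marginals give condition 1. Fix $\tau$ in the support of an optimal policy. Since $\sigma$ is injective, $R'(\tau)-R'(\tilde\tau)=R(\tau)-R(\tilde\tau)$ for all feasible $\tilde\tau$, which is condition 2.

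Lemma A.1 now contradicts $\inf_{\mathrm{Alt}(M)}\mathcal I_{\eta'}\ge1+\zeta$, proving the claim. Since $\hat\Delta=(1+o(1))\Delta$ outside $\Pi^\star$, line 6 costs at most
$$\Big(\sum_\pi\eta'_\pi\Delta(\pi)+o(1)\Big)L\quad\text{on }G.\tag{2}$$

**A correct guess passes.** On $G$, line 5 fails with conditional probability $e^{-\Omega(\sqrt L)}$.

In line 6, each policy is run at least $\epsilon L$ times. Except with probability $e^{-\Omega(\sqrt L)}$, its empirical law $\tilde P^\pi$ is within $\epsilon^{3/2}$ of $P^\pi$. Both $\tilde P^\pi$ and $\hat P^\pi$ vanish outside the support of $P^\pi$, so
$$(1-\epsilon)\hat P^\pi\le\tilde P^\pi\le(1+\epsilon)\hat P^\pi.$$
Log probabilities are nonpositive. Hence, uniformly in $M'$,
$$\sum_\tau\tilde P^\pi(\tau)\log\frac{\hat P^\pi(\tau)}{P'^\pi(\tau)}\ge(1-\epsilon)\,\mathrm{KL}(\hat P^\pi\|P'^\pi)-O(\epsilon).$$
Line 6 uses $O(\epsilon^{-1/2}L)$ episodes. Its log likelihood ratio against every $M'\in\widehat{\mathrm{Alt}}$ is therefore at least
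$$(1-\epsilon)(1+\epsilon^{1/4})L-O(\epsilon^{1/2}L)\ge L,$$
and the test passes.

**A harmful guess fails.** Condition on lines 1–4 and suppose $\hat\Pi\cap\Pi^\star=\emptyset$.

- If $M\notin\widehat{\mathrm{Alt}}$, some coordinate of some $\nu^M_{\pi,\tilde\tau}$ differs from its prediction by more than $2\epsilon$. Line 5 passes with probability at most $2e^{-2n_2\epsilon^2}\le1/T$.
- If $M\in\widehat{\mathrm{Alt}}$, passing line 6 requires $\prod\hat P^\pi(\tau)/P^\pi(\tau)\ge T$. This product has mean at most $1$, so the probability is at most $1/T$.

**Summing the costs.** Line 1 and the searches in line 5 cost $O(\sqrt L)$. Accepting a harmful guess contributes at most $H$.

If $G$ holds and nothing fails, the long runs in line 5 and all of line 7 cost zero. The complementary event has probability $e^{-\Omega(L^{1/8})}$. On it, lines 5–6 cost $O(L^2)$, and line 7 costs $O(L)$ by Lemma A.2 unless a harmful guess was accepted.

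So the regret is at most (2) plus $o(L)$. Let $\zeta\to0$ and take the infimum over $\eta$. The algorithm is therefore consistent, and Section A.2 gives the matching lower limit. This proves Theorem 4.1. ∎

### A.4. Proofs of Lemma 3.2 and Corollary 4.2

*Proof of Lemma 3.2.* Let $u=r'-r$, where $r'$ satisfies condition 2. A feasible prefix ending at $s$ can be joined to any feasible suffix starting at $s$. So all such suffixes have the same sum of $u$, which we call $W_h(s)$. With $W_{H+1}=0$,
$$u_h(s,a)=W_h(s)-W_{h+1}(s')\quad\text{whenever }P_h(s'|s,a)>0.$$
Joined states have equal $W$, so each $W_h$ and each $u_h$ is constant. Thus $(P',r)$ and $(P',r')$ have the same optimal policies, and the two programs have the same constraints. ∎

*Proof of Corollary 4.2.* The first claim follows from Lemma 3.2 and Theorem 4.1.

With full support, take $r'=r$. Every policy visits every state, so condition 1 fixes $P'$ at all optimal pairs. Condition 3 then holds exactly when $r_h(s,a)+P'_hV^\star_{h+1}(s,a)>V_h^\star(s)$ at some pair.

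An allocation with expected visit counts $N_h(s,a)$ has cost $\sum N_h\,\mathrm{gap}_h$ and divergence $\sum N_h\,\mathrm{KL}(P_h\|P'_h)$. Its constraints therefore reduce to $N_h(s,a)\ge1/I_h(s,a)$. Policies that deviate at a single pair realize any counts on the suboptimal pairs. This gives the formula.

Under either other feedback model, the argument of Section A.2 with $r'=r$ forces the same counts at steps $h<H$. Now raise the reward of the given last-step action to $1$, which makes every policy in $\Pi^\star$ suboptimal. Each visit to this pair affects one reward observation or at most two comparisons, so it contributes bounded divergence. The same argument forces $\Omega(\log T)$ visits to this pair, whose cost is additional. ∎

## B. Linear Rewards and Linear MDPs

### B.1. Helper Lemmas

We use two concentration inequalities.

- **Matrix Chernoff** (Tropp, 2012). Let $S$ be a sum of independent positive semidefinite matrices of norm at most $1$ and dimension at most $D$. If $\lambda_{\min}(\mathbb ES)\ge a$, then $\mathbb P(\lambda_{\min}(S)\le a/2)\le De^{-a/8}$.
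- **Vector Hoeffding** (Pinelis, 1994). Let $\xi_i$ be independent centered Euclidean vectors with $\|\xi_i\|\le b_i$ and $\sum b_i^2\le1$. Then $\mathbb P(\|\sum\xi_i\|\ge t)\le2e^{-t^2/2}$.

**Lemma B.1.** *Consider epoch $j\ge1$ of Algorithm 2, with $n$ as in Theorem 4.3. Let $v=\hat\theta-\theta$ be the error of its output. There is an event $G_j$ of probability at least $1-T^{-2}$ such that*
$$\mathbb E\big[\|v_U\|^2\mathbf 1_{G_j}\big]\le\frac{D}{\kappa^2\mu m_j}.$$

*Proof.* Put $z_t=\phi(\tau^t)-\phi(\tilde\tau^t)$ and $\Sigma=\sum_tz_tz_t^\top$. Condition on the past and on all trajectories of $\mathsf A$ in this epoch. The held trajectories remain independent samples from $\pi_0$.

Let $X,Y\in\mathbb R^{n\times D}$ have as rows the held features and the block averages of $\mathsf A$'s features, respectively, each minus $\Phi^{\pi_0}$. The rows of $X$ are centered, lie in $U$, and have norm at most $1$. Let $e_1,\dots,e_k$, with $k\le D$, be an orthonormal basis of the column space of $Y$. For every $u$, Jensen's inequality and projection give
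$$\frac n{m_j}u^\top\Sigma u\ge\|Xu-Yu\|^2\ge\|Xu\|^2-\|u_U\|^2\sum_{l\le k}\|X^\top e_l\|^2.$$

Matrix Chernoff on $U$ gives $\|Xu\|^2\ge n\mu\|u_U\|^2/2$ for all $u$. Vector Hoeffding gives $\|X^\top e_l\|^2\le n\mu/(4D)$ for all $l$. The total failure probability is at most $3De^{-n\mu/(8D)}\le T^{-2}$. On the remaining event $G_j$,
$$u^\top\Sigma u\ge m_j\mu\|u_U\|^2/4\quad\text{for all }u.\tag{3}$$

Now condition on the held trajectories as well. The label noises $\xi_t=o_t-\sigma(d_t(\theta))$ are independent and centered, with variance at most $1/4$. First-order optimality of $\hat\theta$ and Assumption 2.1 give
$$\kappa\,v^\top\Sigma v\le\Big\langle v,\sum_t\xi_tz_t\Big\rangle.$$
By Cauchy–Schwarz, $\kappa^2v^\top\Sigma v\le\|\sum_t\xi_tz_t\|^2_{\Sigma^+}$, where $\Sigma^+$ is the pseudoinverse. The right side has conditional mean at most $D/4$. Combining this with (3) proves the lemma. ∎

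**Lemma B.2.** *With finite action sets, the uniform policy is spanning. In a linear MDP, so is a policy that is uniform at each state over finitely many actions whose features affinely span those of all actions there.*

*Proof.* Let $v\perp U$, and let $Q$ and $W$ be the action and state values of $\pi_0$ for the signed reward $\langle v,\phi_h\rangle$. The total of this reward is almost surely constant under $\pi_0$, so its Doob martingale has zero increments. Hence $Q_h(s,a)=W_h(s)$ at $\pi_0$-almost every state, for each action that $\pi_0$ uses.

In the finite case these are all the actions. In a linear MDP, $Q_h$ is linear in the features, so the equality extends to all actions.

In both cases, every $P_h(\cdot|s,a)$ is an affine combination of the kernels that $\pi_0$ uses at $s$. By induction, the state laws of any policy are absolutely continuous with respect to those of $\pi_0$. The performance difference identity gives $\langle v,\Phi^\pi-\Phi^{\pi_0}\rangle=0$. ∎

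### B.2. Proofs of Lemmas 3.3 and 3.4

At a regular point, any subgradient $g'$ of $F$ satisfies $\langle g'-g,v\rangle\le\lambda\|v\|^2/2$ for all $v$. So $g$ is the unique subgradient, and $\|g\|\le1$.

*Proof of Lemma 3.3.* Assumption 2.3 gives $\Delta_{\theta+v}=\Delta_{\theta+v_U}$, so we may take $v\in U$. The map $\theta'\mapsto\Delta_{\theta'}(\pi)$ is $F$ minus an affine function. Hence there is a vector $g_\pi$ such that, for all $u$,
$$\Delta_\theta(\pi)+\langle g_\pi,u\rangle\le\Delta_{\theta+u}(\pi)\le\Delta_\theta(\pi)+\langle g_\pi,u\rangle+\tfrac\lambda2\|u\|^2.$$
Gaps are nonnegative, so taking $u=-g_\pi/\lambda$ gives $\|g_\pi\|^2\le2\lambda\Delta_\theta(\pi)$. The left inequality at $u=v$ now gives
$$\Delta_\theta(\pi)\le\Delta_{\theta+v}(\pi)+\sqrt{2\lambda\Delta_\theta(\pi)}\,\|v\|.$$
Solving for $\sqrt{\Delta_\theta(\pi)}$ proves the claim. ∎

*Proof of Lemma 3.4.* Put $\lambda=D/(w\delta)$. On the closed set of $\lambda$-regular points, define $S(\theta)=\theta-g(\theta)/\lambda$.

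For two regular points, evaluate $F$ at $\theta_2+(g_1-g_2)/\lambda$. Bound it below by the tangent at $\theta_1$, and above by (1) at $\theta_2$. This gives
$$F(\theta_1)+\langle g_1,\theta_2-\theta_1\rangle+\tfrac1{2\lambda}\|g_1-g_2\|^2\le F(\theta_2).$$
Adding the symmetric inequality yields $\|g_1-g_2\|^2\le\lambda\langle g_1-g_2,\theta_1-\theta_2\rangle$. Thus $S$ is $1$-Lipschitz and does not increase volume.

For any $y$, a maximizer $\theta_y$ of $F(\theta)-\frac\lambda2\|\theta-y\|^2$ is regular, with $g=\lambda(\theta_y-y)$. So $S(\theta_y)=y$ and $\|\theta_y-y\|\le1/\lambda$.

Let $\Theta'$ be $\Theta$ shrunk by the factor $1-1/(\lambda w)$ about the center of its ball of radius $w$. By convexity, $\theta_y\in\Theta$ whenever $y\in\Theta'$. The image under $S$ of the regular points of $\Theta$ therefore contains $\Theta'$. These points occupy a fraction at least $(1-\delta/D)^D\ge1-\delta$. ∎

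### B.3. Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3.* Epoch $K$ and the executions of $\pi_0$ cost at most $Hn(K+1)$. Episodes in epochs $j<K$ for which $G_{j+1}$ fails contribute at most $HT\cdot T^{-2}\le H$.

For the other episodes, complete all epochs even if the budget runs out. This only increases the regret. Let $v_j$ be the error of the parameter used in epoch $j$. Since $m_j\le2qm_{j+1}$, Lemma B.1 gives
$$\sum_{j<K}m_j\,\mathbb E\big[\|(v_j)_U\|^2\mathbf 1_{G_{j+1}}\big]\le\frac{2qKD}{\kappa^2\mu}.$$
The expected sum of $\Delta_{\theta+v_j}(\pi^t)$ over epoch $j$ is at most $\rho(m_j)$.

Apply Lemma 3.3 to each episode, and then Minkowski's inequality over episodes and outcomes. For $\lambda$-regular $\theta$, the square root of the remaining regret is at most
$$\sqrt{\sum_{j<K}\rho(m_j)}+\sqrt{\frac{4\lambda qKD}{\kappa^2\mu}}.$$
Lemma 3.4 gives the first claim.

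For arbitrary $\theta$, use $\Delta_\theta\le\Delta_{\theta+v}+\|v_U\|$ instead. The added regret is at most $\sqrt{2qD/(\kappa^2\mu)}\sum_{j<K}\sqrt{m_j}$. Since $m_j\le2T/q^j$ for $j<K$, the second claim follows. ∎

*Proof of Corollary 4.4.* Letting $\delta\to0$ shows that almost every $\theta$ is regular for some finite $\lambda$. The choice $n=\lceil\log^2T\rceil$ is valid for large $T$. If $\mu$ is known, take $n=O(\log T)$.

For part 1, take $q=\log T$. Then
$$\sum_{1\le j<K}\rho(m_j)\le\rho(T)\sum_{j\ge1}(2/q^j)^\alpha=o(\rho(T)).$$
The other terms in Theorem 4.3 are polylogarithmic, while $\rho(T)=\Omega(T^\alpha)$.

For parts 2 and 3, take $q=2$. Part 3 uses Lemma B.2 and LSVI-UCB++, which has regret $\widetilde O(d\sqrt{H^3m}+d^7H^8)$ in linear MDPs with known rewards (He et al., 2023). ∎

### B.4. Proof of Theorem 4.5

Write $\theta=\varsigma u$ with $\|u\|=1$. Action $a$ has gap $\varsigma\|a-u\|^2/4$. For $\theta'=\varsigma u'$, put $\gamma=\|u-u'\|$.

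**A counting step.** Fix a set of $k$ episodes, and let $E$ be the set of parameters whose expected regret on them is at most $B$. Let $\gamma_0\le1$. Suppose that any two points of $E$ with equal norm and $\gamma\le\gamma_0$ have divergence $O(1)$ between their histories through those episodes. We claim that
$$E\text{ occupies a fraction }O\big(\sqrt{B/k}\,/\gamma_0\big)\text{ of the disc}.\tag{4}$$

Every action is at distance at least $\gamma/2$ from $u$ or from $u'$. Applying Bretagnolle–Huber in each episode gives $2B\ge\Omega(k\varsigma\gamma^2)$. So within an arc of length $\gamma_0$, the directions of $E$ at radius $\varsigma$ have diameter $O(\sqrt{B/(k\varsigma)})$. Cover the circle by $O(1/\gamma_0)$ such arcs and integrate against $\varsigma\,d\varsigma$ to obtain (4).

**Part 1.** Take all $T$ episodes, $B=\epsilon^2\sqrt T$ and $\gamma_0=T^{-1/4}$. For $\theta\in E$,
$$\varsigma\sum_t\mathbb E\|a_t-u\|^2\le4B.$$
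The link is Lipschitz and bounded away from $0$ and $1$. Consecutive comparisons therefore have divergence at most
$$C\varsigma^2\gamma^2\sum_t\mathbb E\|a_t-a_{t-1}\|^2=O(\gamma^2B).$$
For Gaussian rewards, the bound $|\langle u-u',a\rangle|\le\gamma\|a-u\|+\gamma^2/2$ gives divergence $O(\gamma^2B+T\gamma^4)$. Both divergences are $O(1)$ when $\gamma\le\gamma_0$, so (4) gives a fraction $O(\epsilon)$.

**Part 2.** Take the episodes in $(k,2k]$, with $B=\epsilon^2$ and $\gamma_0=k^{-1/2}$. For any comparators, the divergence through episode $2k$ is $O(k\gamma^2)$. By (4), this block has regret at most $\epsilon^2$ on only an $O(\epsilon)$ fraction of the disc.

There are $\lfloor\log_2T\rfloor$ disjoint blocks with $k$ a power of two. A parameter with total regret at most $\frac12\epsilon^2\lfloor\log_2T\rfloor$ has regret at most $\epsilon^2$ on at least half of them. Markov's inequality over the disc bounds the fraction of such parameters by $O(\epsilon)$. ∎
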